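# Mean Squared Prediction Error Estimation Under a Semi-Parametric Fay–Herriot Model With Unknown Sampling Kurtosis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the least bias with which the mean squared prediction error (MSPE) of the empirical best linear unbiased predictor (EBLUP) can be estimated in a Fay–Herriot model with $m$ areas and non-normal errors. Chen, Lahiri and Rao obtained bias $o(m^{-1})$, assuming that every sampling kurtosis is known and that the random effects have more than eight moments. We show that one known linear combination of the sampling fourth cumulants, with coefficients summing to one, is enough. A closed-form estimator then has bias $o(m^{-1})$ under uniformly integrable fourth powers, and bias $O(m^{-2})$ under six moments. If the cumulants are known only to lie in a convex set and moments of order $q\in[4,6]$ are bounded, the minimax bias has exact order $w/m+m^{1-q/2}$, where $w$ is an explicit width of the set. We find the sharp constant in the first term. The results cover the Prasad–Rao, Fay–Herriot, maximum likelihood and restricted maximum likelihood estimators of the variance component. A slightly modified EBLUP needs no information on kurtosis at all.

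*Some key words:* Fourth cumulant; Minimax bias; Partial identification; Small area estimation.

## 1. INTRODUCTION

Fay and Herriot (1979) improved income estimates for small places by linking the places through a regression. In their model, the direct estimator of the $j$th area mean $\theta_j=x_j^\top\beta+v_j$ is $Y_j=\theta_j+e_j$, $j=1,\dots,m$. The sampling error $e_j$ has known variance $D_j$, and the random effect $v_j$ has unknown variance $\psi$. Estimating $\psi$ changes the MSPE by a term of order $m^{-1}$. An MSPE estimator is therefore called second-order unbiased, or nearly unbiased, if its bias is $o(m^{-1})$.

Under normality, such estimators were found by Prasad and Rao (1990) for a simple moment estimator of $\psi$ (PR). Datta and Lahiri (2000) treated maximum likelihood (ML) and restricted maximum likelihood (REML), and Datta, Rao and Smith (2005) treated the Fay–Herriot moment estimator (FH). Kubokawa (2011) reached third-order accuracy, also under normality.

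Lahiri and Rao (1995) showed that the Prasad–Rao MSPE estimator tolerates non-normal random effects with $8+\delta$ moments when the sampling errors are normal. The work closest to ours is Chen, Lahiri and Rao (2025), hereafter CLR. They kept this moment condition, allowed non-normal sampling errors, and obtained an MSPE expansion and nearly unbiased estimators for the PR and FH methods. Their estimators require the kurtosis of every $e_j$. The review of Rao and Rao (2026) retains this assumption and notes that these kurtoses are hard to estimate under general designs. In unit-level models, fourth moments can be estimated from replicates within areas (Hall and Maiti, 2006), but area-level data have no replicates. How much must be known about the sampling kurtoses, and how many moments are needed? We answer both questions with matching upper and lower bounds.

Section 2 describes the model and the predictors. Section 3 sharpens the CLR expansion and extends it to ML and REML. Section 4 gives the MSPE estimator, and Section 5 gives the least attainable bias. Section 6 discusses limitations. Complete proofs are in the Appendix.

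## 2. THE SEMI-PARAMETRIC MODEL AND A CLASS OF EBLUPS

Let
$$Y_j=x_j^\top\beta+u_j,\qquad u_j=v_j+e_j,\qquad j=1,\dots,m. \tag{1}$$
All the $v_j$ and $e_j$ are independent with mean zero, and the $v_j$ are identically distributed. (CLR call the errors uncorrelated, but their formulas also use factorization of mixed fourth moments.) Let $\kappa_v$ and $\kappa_{ej}$ be the excess kurtoses. The fourth cumulants are $k_v=\psi^2\kappa_v$ and $k_j=D_j^2\kappa_{ej}$, and we write $k=(k_1,\dots,k_m)^\top$.

For $t\ge0$, put $V_j(t)=t+D_j$, $B_j(t)=t/V_j(t)$ and $\Sigma(t)=\mathrm{diag}\{V_j(t)\}$. Primes denote derivatives in $t$. In formulas, a function written without its argument is evaluated at $t=\psi$. The fourth cumulant of $Y_j$ is
$$K_j=Eu_j^4-3V_j^2=k_v+k_j. \tag{2}$$

Let $X$ be the $m\times p$ design matrix, of rank $p$, with leverages $h_{jj}$. Let $\hat\beta(t)=\{X^\top\Sigma^{-1}(t)X\}^{-1}X^\top\Sigma^{-1}(t)Y$. For a target area $i$, set
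$$\hat\theta_i(t)=B_i(t)Y_i+\{1-B_i(t)\}x_i^\top\hat\beta(t).$$
The best linear unbiased predictor (BLUP) is $\hat\theta_i(\psi)$, the EBLUP is $\hat\theta_i(\hat\psi)$, and $MSPE_i=E\{\hat\theta_i(\hat\psi)-\theta_i\}^2$.

We treat the usual estimators $\hat\psi$ together, through estimating equations of the kind studied by Kubokawa et al. (2021). Fix $\alpha\in\{0,1,2\}$ and $\iota\in\{0,1\}$. Let $\tilde\beta(t)$ be either $\hat\beta(t)$ or the ordinary least squares estimator $\hat\beta_{OLS}$. The *standard weights* are
$$\pi_j(t)=V_j(t)^{-\alpha}\Big/\sum_lV_l(t)^{-\alpha}.$$
The *deleted weights* are obtained by setting $\pi_i(t)=0$ and rescaling the others to sum to one. For either choice, define
$$d(t)=\sum_j\pi_j(t)\big[V_j(t)-\mathrm{var}_t\{Y_j-x_j^\top\tilde\beta(t)\}\big],$$
$$H(t)=\sum_j\pi_j(t)\big[\{Y_j-x_j^\top\tilde\beta(t)\}^2-D_j\big]+\iota\,d(t),$$
where $\mathrm{var}_t$ is computed with $\mathrm{cov}(Y)=\Sigma(t)$. Let $\hat\psi$ be any measurable function of $Y$ satisfying
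$$\hat\psi=\max\{0,H(\hat\psi)\}. \tag{3}$$
A solution exists for large $m$, and we do not need uniqueness. With standard weights, $H(t)=t$ is the estimating equation of the following methods.

| Method | $\alpha$ | $\tilde\beta(t)$ | $\iota$ |
|---|---|---|---|
| PR | 0 | $\hat\beta_{OLS}$ | 1 |
| FH | 1 | $\hat\beta(t)$ | 1 |
| REML | 2 | $\hat\beta(t)$ | 1 |
| ML | 2 | $\hat\beta(t)$ | 0 |

Put $Z_j=1+|v_j|+|e_j|$. Our regularity conditions are:

- (r.1) $0<D_L\le D_j\le D_U$ for all $j$, and $0<\psi_L\le\psi\le\psi_U$;
- (r.2) $p$ is fixed and $\max_jh_{jj}\le h_U/m$;
- (r.3) $\max_jEZ_j^4\le M$.

Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $p$ and the bounds in (r.1)–(r.3). All statements hold for $m$ larger than such a constant. They are thus uniform in $i$, in $\beta$ and in the error distributions, which may change with $m$.

## 3. APPROXIMATION TO MSPE

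The MSPE of the BLUP is $g_{1i}+g_{2i}$, where
$$g_{1i}=\frac{\psi D_i}{V_i},\qquad g_{2i}=\frac{D_i^2}{V_i^2}\,x_i^\top(X^\top\Sigma^{-1}X)^{-1}x_i .$$
The asymptotic variance and bias of $\hat\psi$ (compare CLR and Kubokawa et al., 2021) take the form
$$\nu=\sum_j\pi_j^2(2V_j^2+K_j),\qquad b=\sum_j\pi_j\pi_j'(2V_j^2+K_j)-(1-\iota)d .$$
Define $\gamma_i(t)=\pi_i(t)D_i/V_i(t)^2$ and
$$g_{3i}=\frac{D_i^2}{V_i^3}\,\nu,\qquad g_{4i}=\gamma_i(B_iK_i-k_v),\qquad g_{5i}=\frac{D_i^2}{V_i^2}\,b. \tag{4}$$
The factor $\gamma_i$ has exact order $m^{-1}$ for standard weights and is zero for deleted weights.

We measure remainders by a truncated moment, as is customary in Berry–Esseen theory (Petrov, 1995):
$$\Lambda=\max_jE\{Z_j^4\min(1,Z_j^2/m)\},\qquad \epsilon=\Lambda/m .$$
Always $m^{-2}\le\epsilon\le M/m$. If the $Z_j^4$ are uniformly integrable over $j$ and $m$, then $\epsilon=o(m^{-1})$. This holds, for example, when the standardized errors come from finitely many fixed laws with finite kurtosis. Also, since $\min(1,y)\le y^{(q-4)/2}$ for $4\le q\le6$,
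$$\epsilon\le m^{1-q/2}\max_jEZ_j^q,\qquad 4\le q\le 6. \tag{5}$$

**Result 1.** *Under (r.1)–(r.3), for standard or deleted weights,*

*(i)* $E\{\hat\theta_i(\hat\psi)-\hat\theta_i(\psi)\}^2=g_{3i}+O(\epsilon)$;

*(ii)* $E[\{\hat\theta_i(\hat\psi)-\hat\theta_i(\psi)\}\{\hat\theta_i(\psi)-\theta_i\}]=g_{4i}+O(\epsilon)$.

*Consequently,*
$$MSPE_i=g_{1i}+g_{2i}+g_{3i}+2g_{4i}+O(\epsilon). \tag{6}$$

By (2), $g_{4i}=\pi_i\psi D_i^2V_i^{-3}(D_i\kappa_{ei}-\psi\kappa_v)$. For PR and FH, the terms in (6) are therefore those of CLR's Result 1. Their remainder $o(m^{-1})$ now needs only uniformly integrable fourth powers, and it improves to $O(m^{-2})$ under six moments.

## 4. NEARLY UNBIASED ESTIMATOR OF MSPE

Every quantity in (4) is determined by the distribution of $Y$, except the single number $k_v$. Because $K_j$ enters only with coefficients of order $m^{-1}$ or smaller, it need not be estimated consistently. One residual is enough:
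$$\hat K_j=\hat u_j^4-3(\hat\psi+D_j)^2,\qquad \hat u_j=Y_j-x_j^\top\hat\beta_{OLS}.$$
Jiang (2005) used fourth powers of residuals in a similar way to estimate the covariance matrix of variance component estimators.

Choose a non-random vector $a$ with $\sum_ja_j=1$, and a number $a_0$ representing what is known about $a^\top k$. Put
$$\hat k_v=\sum_ja_j\hat K_j-a_0 .$$
Let $\hat g_{1i},\dots,\hat g_{5i}$ be obtained by substituting $\hat\psi,\hat K_j,\hat k_v$ for $\psi,K_j,k_v$. Combining the terms as in CLR, we define
$$mspe_i=\hat g_{1i}+\hat g_{2i}+2\hat g_{3i}+2\hat g_{4i}-\hat g_{5i}. \tag{7}$$
Let $mspe_i^0$ be the same expression with $\hat k_v$ replaced by zero.

**Result 2.** *Under (r.1)–(r.3), for standard or deleted weights, the following hold.*

*(i)* $E(mspe_i)-MSPE_i=-2\gamma_i(a^\top k-a_0)+O\{(\|a\|_1+|a_0|)\epsilon\}$.

*(ii)* $E(mspe_i^0)-MSPE_i=2\gamma_ik_v+O(\epsilon)$.

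*(iii) Suppose that $\|a\|_1+|a_0|$ is bounded and the $Z_j^4$ are uniformly integrable. Project $mspe_i$ onto the interval with endpoints $(1\pm m^{-1/2})\hat g_{1i}$. The resulting estimator is nonnegative, its mean squared error is $O(m^{-1})$, and its expectation differs from that of $mspe_i$ by $o(m^{-1})$.*

The bias of (7) is thus $O(\epsilon)$ in each of the following situations.

*One kurtosis is known.* If $\kappa_{el}$ is known for a single area $l$, take $\hat k_v=\hat K_l-D_l^2\kappa_{el}$. This serves every target area, and the other $m-1$ kurtoses may be unknown and unrelated.

*The kurtoses are known up to a common factor.* Suppose $k_j=\kappa s_j$, with $s_j>0$ known and $\kappa$ unknown. An unknown common kurtosis corresponds to $s_j=D_j^2$. Take
$$a_0=0,\qquad a_j=\frac1m-\frac{\bar s(s_j-\bar s)}{\sum_l(s_l-\bar s)^2}.$$
Then $a^\top k=0$. By the Cauchy–Schwarz inequality, $\|a\|_1\le1+1/\mathrm{cv}$, where cv is the coefficient of variation of the $s_j$. It suffices that cv stay away from zero.

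*Nothing is known.* With deleted weights $\gamma_i(t)=0$, so $\hat k_v$ drops out of (7). Deletion changes $g_{3i}$ by $O(m^{-2})$ and removes $g_{4i}$. To second order it therefore leaves the MSPE unchanged under normality, lowers it when $D_i\kappa_{ei}>\psi\kappa_v$, and raises it under the reverse inequality. Fitting a shrinkage rule without the target observation is a familiar device; see, for example, Ignatiadis and Wager (2019).

For the PR method, $g_{5i}=0$ and, as CLR observed, $k_v$ cancels from $g_{3i}+g_{4i}$. When $k$ is known, one can evaluate $g_{1i}+g_{2i}+2g_{3i}+2g_{4i}$ at $\hat\psi$, as they do. The proof of Result 2 shows that this estimator also has bias $O(\epsilon)$. In particular, the robustness theorem of Lahiri and Rao (1995) holds for any fixed random effect distribution with a finite fourth moment.

## 5. THE LEAST ATTAINABLE BIAS

Suppose it is known only that $k\in\mathcal K$, where $\mathcal K$ is a nonempty closed convex subset of $\prod_j[\kappa_LD_j^2,\kappa_UD_j^2]$ and $\kappa_L>-2$. Recall that $-2$ is the smallest possible excess kurtosis. Constants may now depend on $\kappa_L$ and $\kappa_U$, but not otherwise on $\mathcal K$. With $\mathbf 1$ the vector of ones, define the width
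$$w=\max\{\tau\ge0:\ k\in\mathcal K\text{ and }k+\tau\mathbf 1\in\mathcal K\text{ for some }k\}.$$
We show in the Appendix that
$$w=\inf_{a:\,a^\top\mathbf 1=1}\Big(\max_{k\in\mathcal K}a^\top k-\min_{k\in\mathcal K}a^\top k\Big). \tag{8}$$

Let $\mathcal P_q(\psi)$ be the class of all models (1) with the given $\psi$, with $k\in\mathcal K$ and with $\max_jEZ_j^q\le M$. For an arbitrary estimator $\hat\mu=\hat\mu(Y)$, put
$$\mathcal B(\hat\mu)=\sup_{\mathcal P_q(\psi)}|E\hat\mu-MSPE_i|,$$
with $\mathcal B(\hat\mu)=\infty$ if $\hat\mu$ is not integrable under some model in the class.

**Result 3.** *Assume (r.1) and (r.2), and let $M$ exceed a constant that depends only on the other bounds. For all $q\in[4,6]$ and $\psi\in[\psi_L,\psi_U]$, the following hold.*

*(i) Every estimator satisfies $\mathcal B(\hat\mu)\ge\gamma_iw-Cm^{-2}$.*

*(ii) With standard weights, every estimator satisfies $\mathcal B(\hat\mu)\ge c\,m^{1-q/2}$, even if $\mathcal K$ is a single point.*

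*(iii) There is an estimator, not depending on $\psi$, $q$ or $M$, with $\mathcal B(\hat\mu)\le\gamma_iw+Cm^{1-q/2}$. If $\mathcal K$ is a product of intervals, it can be taken of the form (7).*

*Hence, for the PR, FH, ML and REML methods,*
$$\inf_{\hat\mu}\mathcal B(\hat\mu)=\frac{\pi_iD_i}{(\psi+D_i)^2}\,w+O(m^{1-q/2}),\qquad \inf_{\hat\mu}\mathcal B(\hat\mu)\asymp\frac wm+m^{1-q/2}. \tag{9}$$

For these methods and fixed $q\in(4,6]$, a uniformly nearly unbiased estimator exists if and only if $w\to0$. By (8), this means that some combination $a^\top k$ with $a^\top\mathbf 1=1$ is known up to $o(1)$. Information of the kind used in Section 4 is therefore necessary.

The moment conditions are also sharp. At $q=4$, no estimator is uniformly nearly unbiased, even with every kurtosis known. Uniform integrability therefore cannot be relaxed to bounded fourth moments. Likewise, no moment bound of order less than six permits bias $O(m^{-2})$. The two models used to prove (ii) agree in their first four moments, so the order of the remainder in (6) is sharp over these classes too.

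If each $\kappa_{ej}$ is known only to lie in an interval of length $\omega_j$, then $w=\min_jD_j^2\omega_j$. The area whose fourth cumulant is best known thus sets the attainable bias for all areas.

As an example, take the designs in the simulation study of CLR, with $\psi=1$ and a common kurtosis known only to lie in $[0,6]$, and let $q=6$. In their balanced design, $D_j=1$, the least bias is $1.5/m+O(m^{-2})$. At $m=60$, the leading term is 5% of $g_{1i}$. In their unbalanced design $w=0$, and (7) attains bias $O(m^{-2})$.

## 6. DISCUSSION

CLR suggest estimating and smoothing the sampling kurtoses from unit-level data. Our results reduce that task to supplying one number, $a^\top k$. An error in that number produces the bias given in Result 2(i). When no such number is available, the deleted weights remove the need for it.

We have kept $D_j$ known, $p$ fixed and $\psi$ away from zero. The optimality in Result 3 concerns bias. The estimator constructed for a general convex set serves to establish (9), and we make no claim about its variance. For the situations of Section 4 and for products of intervals, Result 2(iii) controls the mean squared error. We have not studied finite-sample performance by simulation, nor whether moments beyond the sixth permit bias smaller than $m^{-2}$.

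## APPENDIX

### Regular functions

A linear reparametrization of $\beta$ lets us assume $X^\top X=mI$, so that $|x_j|^2\le h_U$.

Call a non-random function $f$ on $[0,\infty)$ *regular* if $f(t)=\varphi\{1/(1+t)\}$, where $\varphi$ is smooth on $[0,1]$ and $\varphi$ and each of its derivatives are $O(1)$. Then $f(t)=O(1)$, and $f^{(n)}(t)=O\{(1+t)^{-2}\}$ for each $n\ge1$. Sums, products, averages and derivatives of regular functions are regular. So is the inverse of a regular symmetric $p\times p$ matrix whose eigenvalues are at least $c$.

The function $V_j(t)/(1+t)$ is regular and at least $c$. Hence $1/V_j$, $V_j/V_l$, $B_j$, $m\pi_j$, $g_{1i}$ and $mg_{2i}$ are regular functions of $t$. Moreover, $\hat\beta(t)=m^{-1}\sum_jc_j(t)Y_j$, with regular coefficients
$$c_j(t)=\Big\{\frac1m\sum_l\frac{1+t}{V_l(t)}x_lx_l^\top\Big\}^{-1}\frac{1+t}{V_j(t)}\,x_j .$$
The same holds for $\tilde\beta(t)$, with coefficients $\tilde c_j(t)$ equal to $c_j(t)$ or $x_j$. Since
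$$d(t)=\sum_j\pi_j(t)\Big[\frac2m x_j^\top\tilde c_j(t)V_j(t)-\frac1{m^2}\sum_l\{x_j^\top\tilde c_l(t)\}^2V_l(t)\Big],$$
the function $m\,d(t)/(1+t)$ is regular. In particular, $H$ is continuous and $H(t)-t\to-\infty$ as $t\to\infty$, so (3) has a solution.

### Truncation

Let $G_j=\{Z_j^2\le m\}$ and $G=\bigcap_jG_j$. Write $E_*$ for expectation given $G$. The areas remain independent under $E_*$. The definition of $\Lambda$ gives
$$E(Z_j^{2n};G_j^c)\le m^{n-2}\Lambda\quad(n=0,1,2),\qquad E_*Z_j^{2n}\le Cm^{n-2}\Lambda\quad(n\ge3). \tag{A.1}$$
Thus, if $W$ is a function of $(v_j,e_j)$ with $|W|\le CZ_j^{2n}$ and $n\in\{1,2\}$,
$$E_*W=EW+O(m^{n-2}\Lambda). \tag{A.2}$$
Independence and a union bound give
$$P(G^c)\le\epsilon,\qquad E(Z_j^2;G^c)\le C\epsilon,\qquad E(Z_j^4;G^c)\le C\Lambda. \tag{A.3}$$
Because $EF-E_*F=E(F;G^c)-P(G^c)E_*F$, it follows that
$$EF=E_*F+O(\epsilon)\quad\text{whenever}\quad|F|\le C\Big(Z_i^2+m^{-1}\sum_jZ_j^2\Big). \tag{A.4}$$

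A *basic average* is a variable $T=m^{-1}\sum_l\zeta_l$, where $\zeta_l$ is a linear combination of $u_l$ and $u_l^2-V_l$ with non-random $O(1)$ coefficients. Thus $E\zeta_l=0$ and $|\zeta_l|\le CZ_l^2$.

**Lemma 1.** *Let $T,T_1,T_2,T_3$ be basic averages, and let $W$ be a function of $(v_j,e_j)$.*

*(a) If $|W|\le CZ_j^2$, then*
$$E_*(WT)=E(WT)+O(\epsilon),\qquad E_*(WT_1T_2)=E(W)E(T_1T_2)+O(\epsilon),$$
$$E_*(WT_1T_2T_3)=O(\epsilon),\qquad E_*(|W|T^4)=O(\epsilon).$$

*(b) If $|W|\le CZ_j^4$, then $E_*(WT)=O(\Lambda)$ and $E_*(|W|T^2)=O(\Lambda)$.*

*Proof.* Write $T=T^\circ+\zeta/m$, where $\zeta$ is the summand from area $j$. Decompose each $T_n$ in the same way, with summand $\zeta^{(n)}$. The variables $T^\circ,T_n^\circ$ are independent of area $j$.

By (A.2),
$$E_*T^\circ=O(\epsilon),\qquad E_*(T_1^\circ T_2^\circ)=E(T_1T_2)+O(\epsilon)=O(m^{-1}).$$
Under $E_*$, a joint cumulant of order $n=3$ or $4$ of these variables is at most $Cm^{-n}\sum_lE_*Z_l^{2n}=O(\epsilon)$ in absolute value, by (A.1). Since $m^{-2}\le\epsilon$, their joint moments of orders three and four are also $O(\epsilon)$.

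In case (a), (A.1) and (A.2) give
$$E_*W=EW+O(\epsilon),\qquad m^{-1}E_*(W\zeta)=E(WT)+O(\epsilon)=O(m^{-1}),$$
$$m^{-n}E_*|W\zeta^{(1)}\cdots\zeta^{(n)}|\le Cm^{-n}E_*Z_j^{2n+2}=O(\epsilon),\qquad n=2,3,4.$$
Multiplying out and using independence proves the first three assertions. The fourth follows from $T^4\le8(T^\circ)^4+8\zeta^4/m^4$.

In case (b), $|E_*(WT)|\le C\epsilon+Cm^{-1}E_*Z_j^6$ and $E_*(|W|T^2)\le Cm^{-1}+Cm^{-2}E_*Z_j^8$. Both bounds are $O(\Lambda)$. ∎

### Expansion of $\hat\psi$

Define
$$A(t)=\sum_j\pi_j(t)(u_j^2-\psi-D_j),\qquad L(t)=\{1-B_i(t)\}x_i^\top\{\hat\beta(t)-\beta\}.$$
Let $\mathcal L$ be the finite list consisting of $A(t)$, $L(t)$, and the coordinates of $\tilde\beta(t)-\beta$ and of $\sum_j\pi_j(t)x_ju_j$. Each member is a basic average whose coefficients are regular in $t$. Put
$$S=m^{-1/2}+\sum_{T\in\mathcal L}\sum_{n=0}^3\sup_{t\ge0}|T^{(n)}(t)| .$$
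We have
$$\sup_t|T^{(n)}(t)|\le|T^{(n)}(0)|+\int_0^\infty|T^{(n+1)}(t)|\,dt,$$
and $(1+t)^2T^{(n+1)}(t)$ is a basic average, uniformly in $t$. Lemma 1 and Minkowski's integral inequality therefore give
$$E_*(Z_j^2S^4)=O(\epsilon),\qquad E_*(Z_j^4S^2)=O(\Lambda). \tag{A.5}$$

Expanding the squares in $H$ gives $H(t)-\psi=A(t)+Q(t)+\iota d(t)$, where
$$Q(t)=\sum_j\pi_j(t)\big([x_j^\top\{\tilde\beta(t)-\beta\}]^2-2u_jx_j^\top\{\tilde\beta(t)-\beta\}\big).$$
This is a quadratic form in the members of $\mathcal L$ with regular coefficients, and $EQ(\psi)=-d(\psi)$.

A *term of weight $n$* is a sum of boundedly many monomials $m^{-l}T_1\cdots T_{n-2l}$, $0\le l\le n/2$, with non-random $O(1)$ coefficients. Each factor $T_s$ is a member of $\mathcal L$, or one of its first three derivatives, evaluated at $\psi$. A term of weight $n$ is $O(S^n)$ at every sample point.

**Lemma 2.** *Let $f$ be regular, and put $\delta_f=f(\hat\psi)-f(\psi)$ and $\delta_L=L(\hat\psi)-L(\psi)$. Let $F$ be one of $\delta_f$, $\delta_L$, $L(\psi)$, or a product of two of them. At every sample point,*
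$$F=F_1+F_2+F_3+O(S^4), \tag{A.6}$$
*where $F_n$ is a term of weight $n$. For $F=\delta_f$,*
$$F_1=f'A,\qquad F_2=f'(AA'+Q+\iota d)+\tfrac12f''A^2 .$$
*For $F=\delta_L$, $F_1=0$. For a product, $F_1=0$ and $F_2$ is the product of the weight-one terms of the factors. Finally, if $W$ is a function of $(v_j,e_j)$ with $|W|\le CZ_j^2$, then*
$$E_*(WF)=E(WF_1)+E(W)E(F_2)+O(\epsilon). \tag{A.7}$$

*Proof.* Put $\Delta=\hat\psi-\psi$. By (3),
$$|\Delta|\le|H(\hat\psi)-\psi|\le S+CS^2+C(1+|\Delta|)/m .$$
Hence $|\Delta|\le C(S+S^2)$. Choose a constant $s_0\in(0,1]$ such that $|\Delta|\le CS\le\psi_L/2$ on $\{S\le s_0\}$. On this event $\hat\psi>0$, so $\hat\psi=H(\hat\psi)$. Taylor's theorem gives
$$\Delta=A+A'\Delta+\tfrac12A''\Delta^2+Q+\iota d+(Q'+\iota d')\Delta+O(S^4).$$
Successive substitution yields $\Delta=A+\Delta_2+\Delta_3+O(S^4)$, where
$$\Delta_2=AA'+Q+\iota d,\qquad \Delta_3=A'\Delta_2+\tfrac12A''A^2+(Q'+\iota d')A$$
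have weights two and three. Insert this expansion into
$$\delta_f=f'\Delta+\tfrac12f''\Delta^2+\tfrac16f'''\Delta^3+O(S^4),\qquad \delta_L=L'\Delta+\tfrac12L''\Delta^2+O(S^4).$$
This proves (A.6) on $\{S\le s_0\}$ for single factors, the case $F=L(\psi)$ being trivial. Multiplication gives it for products.

On $\{S>s_0\}$ we have $|F|\le C(1+S^2)=O(S^4)$ and $F_n=O(S^4)$. So (A.6) holds there as well.

To obtain (A.7), apply Lemma 1(a) to each monomial and (A.5) to the remainder. For monomials with a factor $m^{-1}$, use $m^{-1}E_*W=m^{-1}EW+O(\epsilon)$ and $m^{-1}E_*(WT)=O(m^{-2})$. ∎

### Proof of Result 1

Put $z=B_iu_i-v_i$ and $\delta_B=B_i(\hat\psi)-B_i(\psi)$. Then
$$\hat\theta_i(\psi)-\theta_i=z+L,\qquad \hat\theta_i(\hat\psi)-\hat\theta_i(\psi)=u_i\delta_B+\delta_L .$$
Both are bounded in absolute value by $C(Z_i+m^{-1}\sum_jZ_j)$. By (A.4), we may compute with $E_*$. Note that $Eu_i=Ez=E(zu_i)=0$ and $B_i'=D_i/V_i^2$.

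For (i), formula (A.7) gives
$$E_*(u_i^2\delta_B^2)=V_i(B_i')^2EA^2+O(\epsilon)=g_{3i}+O(\epsilon),$$
since $EA^2=\nu$. The products $\delta_B\delta_L$ and $\delta_L^2$ have $F_1=F_2=0$, so the other two terms of the square contribute $O(\epsilon)$.

For (ii), expand
$$(u_i\delta_B+\delta_L)(z+L)=zu_i\,\delta_B+u_i\,(\delta_BL)+z\,\delta_L+\delta_LL .$$
In each of the last three terms, $F_1=0$ and either $EW=0$ or $F_2=0$. They contribute $O(\epsilon)$. The first term contributes
$$B_i'E(zu_iA)+O(\epsilon)=\gamma_iE(zu_i^3)+O(\epsilon).$$
Finally,
$$E(zu_i^3)=B_i(K_i+3V_i^2)-(k_v+3\psi V_i)=B_iK_i-k_v .$$
This proves (ii), and (6) follows by expanding the square. ∎

### Proof of Result 2

We first show that, for regular $f$,
$$Ef(\hat\psi)=f+f'b+\tfrac12f''\nu+O(\epsilon)=f+O(m^{-1}), \tag{A.8}$$
$$E\{f(\hat\psi)\hat u_j^4\}=f\,Eu_j^4+O(\Lambda). \tag{A.9}$$
Equation (A.8) follows from (A.4) and from (A.7) with $W=1$, because $E(AA'+Q+\iota d)=b$.

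For (A.9), note that $\delta_f$ is bounded. Considering $S\le s_0$ and $S>s_0$ separately shows that $\delta_f=f'A+O(S^2)$ and $\delta_f=O(S)$ everywhere. Lemma 1(b), (A.5) and (A.3) then give
$$E(u_j^4\delta_f)=O(\Lambda),\qquad E(u_j^4\delta_f^2)=O(\Lambda).$$
Write $\hat u_j=u_j-T$, with $T=m^{-1}\sum_lx_j^\top x_lu_l$. By (r.3), $ET^4=O(m^{-2})$, $E(u_j^2T^2)=O(m^{-1})$ and $E(u_j^3T)=O(m^{-1})$. Also,
$$|\hat u_j^4-u_j^4+4u_j^3T|\le C(u_j^2T^2+T^4),$$
$$|E(\delta_fu_j^3T)|\le\{E(u_j^4\delta_f^2)\,E(u_j^2T^2)\}^{1/2}\le C(\Lambda/m)^{1/2}.$$
Since $\Lambda\ge m^{-1}$, these bounds prove (A.9).

The functions
$$m^2V_i^{-3}\pi_j^2,\qquad m^2V_i^{-2}\pi_j\pi_j',\qquad m\gamma_i,\qquad m\gamma_iB_i$$
are regular, and they stay regular when multiplied by any $V_l^2$. If $f$ is one of them, (A.8) and (A.9) give $E\{f(\hat\psi)\hat K_l\}=fK_l+O(\Lambda)$. The functions $mg_{2i}$ and $mV_i^{-2}d$ are also regular. Summing over areas, we obtain
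$$E\hat g_{ni}=g_{ni}+O(\epsilon)\quad(n=2,3,5),\qquad E\{\gamma_i(\hat\psi)B_i(\hat\psi)\hat K_i\}=\gamma_iB_iK_i+O(\epsilon),$$
$$E\{\gamma_i(\hat\psi)\hat k_v\}=\gamma_i(k_v+a^\top k-a_0)+O\{(\|a\|_1+|a_0|)\epsilon\}.$$
Since $g_{1i}'=D_i^2/V_i^2$ and $g_{1i}''=-2D_i^2/V_i^3$, (A.8) also gives
$$E\hat g_{1i}=g_{1i}+g_{5i}-g_{3i}+O(\epsilon).$$
Comparison with (6) proves (i) and (ii). For the PR method with $k$ known, $m(g_{2i}+2g_{3i}+2g_{4i})$ is a regular function of $\psi$. Hence (A.8) also proves the last remark of Section 4.

For (iii), write $mspe_i=\hat g_{1i}+R/m$. The coefficient bounds above show that $|R|\le C+\sum_j\rho_j\hat u_j^4$, with non-random $\rho_j\ge0$ and $\sum_j\rho_j\le C$. Since $\hat u_j^4\le8u_j^4+8T^4$ and $ET^4=O(m^{-2})$, the variables $R$ are uniformly integrable.

Applying (A.8) to $\{g_{1i}(t)-g_{1i}(\psi)\}^2$ gives $E(\hat g_{1i}-g_{1i})^2=O(m^{-1})$. The event $|R|>m^{1/2}\hat g_{1i}$ therefore has probability tending to zero. Projection changes the estimator only on this event, and by at most $|R|/m$. The expectation thus changes by $o(m^{-1})$.

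The projected estimator is nonnegative and lies within $D_Um^{-1/2}$ of $\hat g_{1i}$. Since $MSPE_i=g_{1i}+O(m^{-1})$, its mean squared error is $O(m^{-1})$. ∎

### Proof of Result 3(i)

Both lower bounds exchange independent components between $v_j$ and $e_j$, which leaves $Y$ unchanged. Take $\beta=0$ and put $r(Y)=Y_i-\hat\theta_i(\hat\psi)$. Then
$$MSPE_i=D_i+Er(Y)^2-2E\{e_ir(Y)\}. \tag{A.10}$$
If two models give $Y$ the same law, every estimator has, under one of them, absolute bias at least half the difference of their MSPEs.

For $s>0$ and $\tau\ge-2s^2$, let $\mathcal T(s,\tau)$ be the symmetric law with total mass $s^2/(\tau+3s^2)$ at the points $\pm\{(\tau+3s^2)/s\}^{1/2}$ and the remaining mass at zero. It has variance $s$ and fourth cumulant $\tau$.

Since $\kappa_L>-2$, we can fix a constant $0<\eta\le\min(1,D_L/4,\psi_L/4)$ such that
$$\kappa_LD^2-\eta\ge-2(D-2\eta)^2\qquad\text{for all }D\in[D_L,D_U].$$
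With this choice, all the laws $\mathcal T$ used below exist and have uniformly bounded support. All components in the constructions are independent with mean zero.

**Lemma 3.** *Let $t\in[\psi_L/2,\psi_U]$ and $0\le\tau\le C$. Let $Y_j=e_j^\circ+v_j^\circ+N_j+U_j$, where $e_j^\circ$ has variance $D_j-\eta$ and sixth moment at most $C$, and*
$$v_j^\circ\sim N(0,t-\eta),\qquad N_j\sim N(0,\eta),\qquad U_j\sim\mathcal T(\eta,\tau).$$
*Then $E\{(N_i-U_i)r(Y)\}=\gamma_i(t)\tau+O(m^{-2})$, with a constant depending on $C$ in place of $M$.*

*Proof.* Consider the two decompositions of $Y_j$,
$$\text{I:}\quad e_j=e_j^\circ+N_j,\ \ v_j=v_j^\circ+U_j;\qquad\qquad\text{II:}\quad e_j=e_j^\circ+U_j,\ \ v_j=v_j^\circ+N_j.$$
Both are models of the form (1) with variance component $t$ and bounded sixth moments. They have the same $K_j$, whereas $k_v=\tau$ in I and $k_v=0$ in II. By (5) and (6), used with $\psi_L/2$ in place of $\psi_L$,
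$$MSPE_i^{\rm II}-MSPE_i^{\rm I}=2\gamma_i(t)\tau+O(m^{-2}).$$
By (A.10), the left side equals $2E\{(N_i-U_i)r(Y)\}$. ∎

Now choose $k$ with $k\in\mathcal K$ and $k+w\mathbf 1\in\mathcal K$. Take $t=\psi$, $\tau=w$ and $e_j^\circ\sim\mathcal T(D_j-\eta,k_j)$. The sampling cumulant vectors of models I and II are $k$ and $k+w\mathbf 1$, so both models lie in $\mathcal P_q(\psi)$ when $M$ is large enough. Half the difference of their MSPEs is $\gamma_iw+O(m^{-2})$. This proves (i). ∎

### Proof of Result 3(ii)

Fix $k\in\mathcal K$. Let $\ell\ge1$ and $0<\lambda\le\eta$, to be chosen at the end. Let $J_j$ take each of the values $\pm\ell\sqrt m$ with probability $\lambda/(2\ell^4m^2)$, and be zero otherwise. Its variance and fourth cumulant are
$$\sigma=\frac{\lambda}{\ell^2m},\qquad \tau=\lambda-3\sigma^2\in[\lambda/2,\lambda]\quad(m\ge3).$$
Take
$$e_j^\circ\sim\mathcal T(D_j-\eta-\sigma,\ k_j-\tau),\qquad v_j^\circ\sim N(0,\psi-\eta-\sigma),$$
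$$N_j\sim N(0,\eta),\qquad \tilde N_j\sim N(0,\sigma),\qquad U_j\sim\mathcal T(\eta,\tau),$$
and consider
$$\text{III:}\quad e_j=e_j^\circ+\tilde N_j+U_j,\qquad v_j=v_j^\circ+J_j+N_j;$$
$$\text{IV:}\quad e_j=e_j^\circ+J_j+N_j,\qquad v_j=v_j^\circ+\tilde N_j+U_j .$$
These models produce the same $Y$. In both, $e_j$ is symmetric with variance $D_j$ and fourth cumulant $k_j$, and $v_j$ is symmetric with variance $\psi$ and fourth cumulant $\tau$. By (A.10),
$$\tfrac12(MSPE_i^{\rm III}-MSPE_i^{\rm IV})=E\{J_ir(Y)\}-E\{\tilde N_ir(Y)\}+E\{(N_i-U_i)r(Y)\}. \tag{A.11}$$

We bound these three terms with constants that do not depend on $\ell$, $\lambda$ or $M$. Write $\|y\|=|y_i|+m^{-1}\sum_j|y_j|$. Since the $c_j(t)$ are bounded, $|r(y)|\le C\|y\|$ for every $y$. Put $Y^0=Y-J$, which is independent of the vector $J$. We have
$$E|J_j|\le EJ_j^2=\sigma,\qquad P(J\ne0)\le\sigma,\qquad E\|Y^0\|^2\le C .$$

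For the first term,
$$|E\{J_ir(Y)\}|\le CE\{|J_i|(\|Y^0\|+\|J\|)\}\le C\sigma .$$

For the second, $Y$ depends on the normal variables $\tilde N_i$ and $v_i^\circ$ only through their sum. Hence
$$E\{\tilde N_ir(Y)\}=\frac{\sigma}{\psi-\eta}E\{(\tilde N_i+v_i^\circ)r(Y)\}=O(\sigma).$$

For the third,
$$|r(Y)-r(Y^0)|\le C\{\|Y^0\|\,1(J\ne0)+\|J\|\},$$
and $J$ is independent of $(Y^0,N_i,U_i)$. Replacing $Y$ by $Y^0$ therefore changes this term by $O(\sigma)$. Lemma 3 applies to $Y^0$, with $t=\psi-\sigma$ and with $e_j^\circ+\tilde N_j$ in place of $e_j^\circ$. The third term is thus $\gamma_i(\psi-\sigma)\tau+O(\sigma+m^{-2})$.

For standard weights, $\gamma_i(t)\ge c_1/m$ on $[0,\psi_U]$. Consequently, for some constant $C_1\ge c_1$, (A.11) is at least
$$\frac{c_1\lambda}{2m}-\frac{C_1\lambda}{\ell^2m}-\frac{C_1}{m^2}.$$
Choose $\ell^2=8C_1/c_1$ and $\lambda=\min(\eta,\ell^2m^{2-q/2})$. For $m\ge\ell^2/\eta$ we have $\lambda\ge\ell^2/m$, so each subtracted term is at most $c_1\lambda/(8m)$. Hence (A.11) is at least
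$$\frac{c_1\lambda}{4m}\ge\frac{c_1\eta}{4}\,m^{1-q/2}.$$
Finally, $E|J_j|^q=\lambda\ell^{q-4}m^{q/2-2}\le\ell^4$. Both models therefore lie in $\mathcal P_q(\psi)$ when $M$ is large enough. ∎

### Proof of (8) and of Result 3(iii)

Identity (8) is an instance of the duality used in optimal recovery of linear functionals (see Donoho, 1994). If $a^\top\mathbf 1=1$, the range of $a^\top k$ over $\mathcal K$ has length at least $w$, by the definition of $w$.

Conversely, let $w_1>w$. The point $w_1\mathbf 1$ lies outside the compact convex set $\mathcal K-\mathcal K$, which contains zero. Strict separation gives a vector $a$ with
$$w_1a^\top\mathbf 1>\max_{y\in\mathcal K-\mathcal K}a^\top y\ge0 .$$
After rescaling so that $a^\top\mathbf 1=1$, the range of $a^\top k$ has length less than $w_1$. This proves (8).

If $\mathcal K$ is a product of intervals, then $w$ is the length of a shortest one. Let $a$ be the corresponding coordinate vector and $a_0$ the midpoint of that interval. Result 2(i) and (5) give (iii).

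For general $\mathcal K$, use (8) to choose $a$ and $a_0$ with $a^\top\mathbf 1=1$ and
$$|a^\top k-a_0|\le(w+m^{-1})/2\qquad\text{for all }k\in\mathcal K.$$
Now $\|a\|_1$ may be large. We avoid the resulting remainder in Result 2(i) by estimating a polynomial approximation without bias, a standard device in functional estimation (Lepski, Nemirovski and Spokoiny, 1999).

Let $n=\lfloor m/\{2h_U(p+1)\}\rfloor$, and let $P$ be the Bernstein polynomial of degree $n-4$ for $\gamma_i(t)$ on $[0,\psi_U]$. Its error is at most $\psi_U^2\sup|\gamma_i''|/\{8(n-4)\}=O(m^{-2})$.

Removing fewer than $m/h_U$ rows of $X$ leaves rank $p$, because the removed part of $X^\top X=mI$ has trace less than $m$. For each $j$ we can therefore select, one after another, $n$ disjoint blocks of $p+1$ areas, each of rank $p$ and none containing $j$.

Least squares within a block gives an unbiased estimator of $x_j^\top\beta$. If $\xi$ is a unit vector supported on the block with $X^\top\xi=0$, then $(\xi^\top Y)^2-\sum_l\xi_l^2D_l$ is unbiased for $\psi$.

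Expand
$$P(\psi)\{(Y_j-x_j^\top\beta)^4-3(\psi+D_j)^2-a_0\}$$
as a polynomial in $\psi$ and $x_j^\top\beta$. Its total degree is at most $n$. In each monomial, replace every factor $\psi$ or $x_j^\top\beta$ by its estimator from a different block, and call the result $\Phi_j$. By independence, $\Phi_j$ is integrable and $E\Phi_j=P(\psi)(K_j-a_0)$.

Set $\hat\mu=mspe_i^0-2\sum_ja_j\Phi_j$. By Result 2(ii) and (2),
$$E\hat\mu-MSPE_i=2\gamma_ik_v-2P(\psi)(k_v+a^\top k-a_0)+O(\epsilon)=-2\gamma_i(a^\top k-a_0)+O(\epsilon).$$
The last step uses the boundedness of $k_v$ and of $a^\top k-a_0$. The absolute bias is thus at most $\gamma_iw+C\epsilon$, and (5) proves (iii).

The first relation in (9) follows from (i) and (iii). For the second, (i) and (ii) give $\gamma_iw\le\mathcal B(\hat\mu)+Cm^{-2}\le C\mathcal B(\hat\mu)$ for every estimator. Together with (ii), (iii) and $\gamma_i\asymp m^{-1}$, this completes the proof. ∎

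## REFERENCES

Chen, S., P. Lahiri, and J. N. K. Rao (2025). Mean squared prediction error estimators of the empirical best linear unbiased predictor of a small area mean under a semi-parametric Fay–Herriot model. *Survey Methodology* 51(1). arXiv:2409.16409.

Datta, G. S. and P. Lahiri (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. *Statistica Sinica* 10, 613–627.

Datta, G. S., J. N. K. Rao, and D. D. Smith (2005). On measuring the variability of small area estimators under a basic area level model. *Biometrika* 92, 183–196.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *Journal of the American Statistical Association* 74, 269–277.

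Hall, P. and T. Maiti (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. *Annals of Statistics* 34, 1733–1750.

Ignatiadis, N. and S. Wager (2019). Covariate-powered empirical Bayes estimation. arXiv:1906.01611.

Jiang, J. (2005). Partially observed information and inference about non-Gaussian mixed linear models. *Annals of Statistics* 33, 2695–2731.

Kubokawa, T. (2011). On measuring uncertainty of small area estimators with higher order accuracy. *Journal of the Japan Statistical Society* 41, 93–119.

Kubokawa, T., S. Sugasawa, H. Tamae, and S. Chaudhuri (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.

Lahiri, P. and J. N. K. Rao (1995). Robust estimation of mean squared error of small area estimators. *Journal of the American Statistical Association* 90, 758–766.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

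Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Prasad, N. G. N. and J. N. K. Rao (1990). The estimation of the mean squared error of small-area estimators. *Journal of the American Statistical Association* 85, 163–171.

Rao, J. N. K. and J. S. Rao (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
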